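# OPTIMAL EXCESS RISK BOUNDS AND SMOOTHING FOR CRAMMER–SINGER LOSSES IN MULTI-CLASS CLASSIFICATION WITH ABSTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Crammer–Singer (CS) loss turns a binary surrogate into a multi-class one by comparing the score of the true class with its largest competitor. Combined with a rejector, it can be calibrated for classification with abstention, and excess risk bounds are known for three such combinations. Only one of these bounds is linear, and none of the three losses is differentiable. What is the best bound that a CS loss admits, and can a smooth version attain a linear one? We determine the optimal excess risk bound of *every* CS loss that is convex in the margin. For the multiplicative and additive families, we characterize both calibration and linearity of the bound. We then smooth the maximum itself and obtain additive losses that are infinitely differentiable and jointly convex, with a linear bound independent of the number of classes. After normalization, their constant approaches the best possible in either family. In contrast, no smoothing of the maximum keeps a multiplicative loss calibrated.

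## 1 INTRODUCTION

A surrogate loss is useful when a small surrogate excess risk forces a small target excess risk (Bartlett et al., 2006). The CS loss (Crammer & Singer, 2001) lacks this property in ordinary multi-class classification, because it fails on inputs without a majority class (Zhang, 2004). Abstention removes the obstacle: Ramaswamy et al. (2018) prove a linear bound for hinge-type CS losses when predictions with a small margin are withheld.

In the predictor-rejector framework, a separate function decides when to abstain (Cortes et al., 2016; Ni et al., 2019; Mao et al., 2024a). Anonymous (2026) introduces multiplicative (MCS) and additive (ACS) CS losses for this framework. That work characterizes calibration for all MCS losses, and for ACS losses built from the exponential, hinge or logistic function. Its main results, Theorems 6.1 and 6.3 there, give the rate $O(\max\{t,\sqrt t\})$ for two particular losses and $O(t)$ for one polyhedral loss.

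Several questions remain. There is no calibration criterion for general ACS losses, no lower bound, and no excess risk bound for the logistic losses used in the experiments of that work. Moreover, a smooth binary loss does not give a smooth CS loss, since the maximum over competitors has a kink at every tie.

In this paper, we settle these questions. Our contributions are the following.

- We characterize calibration for all CS losses that are convex in the margin, with an explicit criterion for ACS losses (Theorems 5.1 and 5.2).
- We find the optimal excess risk bound of each calibrated loss (Theorem 6.1). For MCS and ACS losses, we determine exactly when it is linear and compute sharp constants (Theorems 6.2 and 6.3).
- We construct smooth, jointly convex ACS losses with a linear bound. At equal scale, they improve on the constant of the polyhedral loss of Anonymous (2026) (Theorem 7.1 and Corollary 7.2). We also prove that smoothing destroys the calibration of every MCS loss (Theorem 7.3).

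Appendix A discusses related work and the origin of the techniques we use.

## 2 PROBLEM SETUP

Let $\mathcal X$ be an input space with at least two measurable points, and let $\mathcal Y=\{1,\dots,K\}$ with $K\ge3$. A predictor $\boldsymbol g:\mathcal X\to\mathbb R^K$ proposes a label $\hat y\in\arg\max_y g_y(\boldsymbol x)$, with a fixed rule for ties. A rejector $r:\mathcal X\to\mathbb R$ accepts the proposal when $r(\boldsymbol x)>0$. For an abstention cost $c\in(0,1)$, the target loss is
$$L_{0\text{-}1\text{-}c}(r,\boldsymbol g;\boldsymbol x,y)=\mathbb I_{\hat y\ne y}\,\mathbb I_{r(\boldsymbol x)>0}+c\,\mathbb I_{r(\boldsymbol x)\le0}.$$
We write $\theta=1-c$ and $a_+=\max\{a,0\}$.

All surrogate losses $L$ below are nonnegative and continuous in $(r(\boldsymbol x),\boldsymbol g(\boldsymbol x))$. Given a distribution on $\mathcal X\times\mathcal Y$, let $R_{0\text{-}1\text{-}c}$ and $R$ be the expected target and surrogate losses. Their excess over the infima among measurable functions is denoted by
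$$\mathcal E_{0\text{-}1\text{-}c}=R_{0\text{-}1\text{-}c}(r,\boldsymbol g)-R^*_{0\text{-}1\text{-}c},\qquad \mathcal E=R(r,\boldsymbol g)-R^*.$$

## 3 CALIBRATION AND EXCESS RISK BOUND

An *excess risk bound* with non-decreasing rate $\Gamma$ states that $\mathcal E_{0\text{-}1\text{-}c}\le\Gamma(\mathcal E)$ for all distributions and all $(r,\boldsymbol g)$. We call $L$ *calibrated* if it has such a bound with $\Gamma(t)\to0$ as $t\downarrow0$. Let $C^*\in(0,\infty]$ be the smallest $C$ for which $\Gamma(t)=Ct$ is valid.

Fix an input with class probability vector $\boldsymbol\eta$, and put $\eta^*=\max_y\eta_y$. Dropping $\boldsymbol x$, define the pointwise risk, its infimum and the surrogate regret by
$$W(r,\boldsymbol g;\boldsymbol\eta)=\sum_y\eta_yL(r,\boldsymbol g;y),\qquad W^*(\boldsymbol\eta)=\inf_{r,\boldsymbol g}W,\qquad \overline W=W-W^*.$$
By the rule of Chow (1970), the target regret is
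$$\overline W_{0\text{-}1\text{-}c}=\begin{cases}\max\{\eta^*,\theta\}-\eta_{\hat y}&\text{if }r>0,\\ (\eta^*-\theta)_+&\text{if }r\le0.\end{cases}\tag{1}$$
Each excess risk is the expectation of the corresponding regret. For the surrogate, this holds because measurable near-minimizers can be chosen from a countable dense set.

Multiplying $L$ by a constant divides $C^*$ by that constant. We therefore compare losses through the scale-free product $C^*B$, where $B=\sup W^*-\inf W^*$.

## 4 GENERAL CRAMMER–SINGER LOSSES

Let $m_y(\boldsymbol g)=g_y-\max_{y'\ne y}g_{y'}$. A *CS loss* has the form
$$L(r,\boldsymbol g;y)=\Phi(m_y(\boldsymbol g),r),$$
where $\Phi:\mathbb R^2\to[0,\infty)$ is continuous, and is convex and non-increasing in its first argument.

### 4.1 Multiplicative and Additive Losses

The two families of Anonymous (2026) are
$$L_{\rm MCS}=\phi(m_y)\psi_1(r)+\psi_2(r),\qquad L_{\rm ACS}=\phi(m_y-r)+\psi(r).$$
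All component functions are nonnegative and convex. The functions $\phi,\psi,\psi_2$ are non-increasing, $\psi_1$ is non-decreasing, and $\phi$ is not constant. We assume that $\psi,\psi_1,\psi_2$ are differentiable at $0$. For MCS losses we also assume, as that work does, that $\phi'(0)<0$ and $\psi_1'(0)>0$.

### 4.2 The Acceptance Gap

For a CS loss and $p\in[0,1]$, define
$$F_p(\Delta,r)=p\,\Phi(\Delta,r)+(1-p)\,\Phi(-\Delta,r),\qquad V_p(r)=\inf_{\Delta\ge0}F_p(\Delta,r),$$
$$h_+(p)=\inf_{r>0}V_p(r),\qquad h_-(p)=\inf_{r\le0}V_p(r),\qquad h=\min\{h_+,h_-\}.$$
The *acceptance gap* $D(p)=h_+(p)-h_-(p)$ is the extra surrogate cost of accepting, rather than rejecting, a label of probability $p$. It does not depend on $K$. For MCS losses,
$$V_p=H_p\psi_1+\psi_2,\qquad H_p=\inf_{\Delta\ge0}\{p\phi(\Delta)+(1-p)\phi(-\Delta)\}.$$

## 5 CALIBRATION CONDITIONS

We first show that the sign of the acceptance gap decides calibration.

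**Theorem 5.1.** *A CS loss is calibrated if and only if*
$$c<\tfrac12,\qquad D(p)>0\ \text{ for }p\in[0,\theta),\qquad D(p)<0\ \text{ for }p\in(\theta,1].\tag{2}$$

Appendix C.1 contains the proof. The restriction $c<1/2$, an assumption in Anonymous (2026), is thus necessary, and we impose it from now on. For MCS losses, (2) reduces to the known condition $H_\theta\psi_1'(0)+\psi_2'(0)=0$.

For ACS losses and $p\in[1/2,1)$, define
$$\Lambda_p=\{2\lambda:\ -\lambda\in p\,\partial\phi(\Delta)\cap(1-p)\,\partial\phi(-\Delta)\text{ for some }\Delta\ge0\}.$$
This is a nonempty compact interval by Lemma B.4.

**Theorem 5.2.** *An ACS loss is calibrated if and only if*
$$\min\Lambda_p>-\psi'(0)\ \text{ for }p\in[\tfrac12,\theta),\qquad \max\Lambda_p<-\psi'(0)\ \text{ for }p\in(\theta,1).$$

The proof, in Appendix C.2, identifies $\Lambda_p+\psi'(0)$ with $\partial V_p(0)$. In the standard cases $\Lambda_p$ is a single point:

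| $\phi(x)$ | $e^{-x}$ | $(1-x)_+$ | $\log(1+e^{-x})$ | $(1-x)_+^2$ |
|---|---|---|---|---|
| $\Lambda_p$ | $2\sqrt{p(1-p)}$ | $2(1-p)$ | $2p(1-p)$ | $8p(1-p)$ |

These functions are continuous and strictly decreasing, so the criterion becomes $\psi'(0)=-\Lambda_\theta$. This recovers Theorems 5.4 and 5.5 of Anonymous (2026).

In general, tuning $\psi'(0)$ is not enough. For $\phi(x)=(1-x)_++(-x)_+^2$, we find $\Lambda_p=\min\{2p,6(1-p)\}$. The criterion requires $\Lambda_\theta<\Lambda_{1/2}=1$, and a calibrating $\psi$ exists exactly when $c<1/6$.

## 6 EXCESS RISK BOUNDS

For a CS loss satisfying (2) and $\varepsilon\in[0,1]$, put
$$\xi_{\rm acc}(\varepsilon)=\begin{cases}D(\theta-\varepsilon)&\varepsilon\le\theta,\\ h_+(0)-h(\varepsilon)&\varepsilon>\theta,\end{cases}\qquad 
\xi_{\rm rej}(\varepsilon)=\begin{cases}-D(\theta+\varepsilon)&\varepsilon\le c,\\ +\infty&\varepsilon>c.\end{cases}$$
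Let $\xi=\min\{\xi_{\rm acc},\xi_{\rm rej}\}$, and let $\Psi$ be the largest convex function below $\xi$ on $[0,1]$. The following is our main result.

**Theorem 6.1.** *For every calibrated CS loss, every $K\ge3$ and every $\varepsilon\in[0,1]$,*
$$\inf\{\mathcal E:\ \mathcal E_{0\text{-}1\text{-}c}=\varepsilon\}=\Psi(\varepsilon),$$
*where the infimum is over all distributions and all $(r,\boldsymbol g)$. Moreover, $\Psi(\varepsilon)>0$ for $\varepsilon>0$. Hence $\Gamma^*(t)=\sup\{\varepsilon:\Psi(\varepsilon)\le t\}$ is the smallest right-continuous excess risk rate. The best linear constant is*
$$C^*=\sup_{p\in[0,1]\setminus\{\theta\}}\frac{|p-\theta|}{|D(p)|}.\tag{3}$$

The proof is in Appendix C.3. Its lower bound needs only two inputs and three labels. Next, we translate finiteness of (3) into conditions on the component functions.

**Theorem 6.2.** *(i) A calibrated MCS loss has $C^*<\infty$ if and only if $\psi_1$ and $\psi_2$ are affine near $0$.*

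*(ii) A calibrated ACS loss has $C^*<\infty$ if and only if $\psi$ is affine near $0$ and $\phi$ is affine near $-\Delta$ for every*
$$\Delta\in\mathcal D:=\operatorname*{argmin}_{\Delta'\ge0}\{\theta\phi(\Delta')+c\,\phi(-\Delta')\}.$$

Appendix C.4 proves this by following the minimizers as $p$ approaches $\theta$ from each side.

The two families behave differently. No ACS loss with strictly convex $\phi$ has a linear bound, whereas every admissible $\phi$, including the logistic and exponential functions, has one in multiplicative form. Indeed, $\psi_1(r)=(1+r)_+$ and $\psi_2(r)=H_\theta(1-r)_+$ give $D(p)=H_p-H_\theta$. Concavity of $H$ and (3) then yield $C^*=\theta/(\phi(0)-H_\theta)$.

The next theorem gives sharp rates in the nonlinear case.

**Theorem 6.3.** *Suppose that a calibrated MCS or ACS loss satisfies*
$$V_p(r)-V_p(0)=\beta|r|^a(1+o(1))-\gamma(p-\theta)r\,(1+o(1))\tag{4}$$
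*as $(p,r)\to(\theta,0)$, where $a>1$ and $\beta,\gamma>0$. Then, as $t\downarrow0$,*
$$\Gamma^*(t)\sim(t/\kappa)^{1-1/a},\qquad \kappa=(a-1)\beta\Big(\frac{\gamma}{a\beta}\Big)^{a/(a-1)}.$$
*Every exponent in $(0,1)$ occurs for some calibrated ACS loss.*

Appendix C.5 gives the proof and derives Table 1. The first two rows show that the square-root rates of Anonymous (2026) cannot be improved, and supply their exact leading constants. The last two rows cover the logistic losses.

**Table 1:** Losses with $\Gamma^*(t)\sim\sqrt{2vt}/\gamma$. Here $\ell(x)=\log(1+e^{-x})$.

| Loss | $\alpha$ | $\gamma$ | $v$ |
|---|---|---|---|
| $e^{-m_y}e^r+ce^{-\alpha r}$ | $2\sqrt{\theta/c}$ | $(1-2c)/\sqrt{c\theta}$ | $c\alpha(1+\alpha)$ |
| $(1-m_y+r)_++ce^{-\alpha r}$ | $2$ | $2$ | $4c$ |
| $\ell(m_y)\ell(-r)+c\,\ell(\alpha r)$ | $H_\theta/c$ | $\frac12\log(\theta/c)$ | $c\alpha(1+\alpha)/4$ |
| $\ell(m_y-r)+c\,\ell(\alpha r)$ | $4\theta$ | $2(1-2c)$ | $4c(1+c)\theta^2$ |

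Finally, (3) limits the linear constant of every loss in the two families.

**Corollary 6.4.** *Every calibrated MCS or ACS loss satisfies*
$$C^*B\ge\frac{c(3-4c)}{1-2c}.$$
*The polyhedral loss $(1-m_y+r)_++c(1-2r)_+$ of Anonymous (2026) has the strictly larger value $C^*B=c(3-3c)/(1-2c)$.*

The proof is in Appendix C.6. We next approach this lower bound with smooth losses.

## 7 SMOOTH CRAMMER–SINGER LOSSES

An *aggregator* is a convex, symmetric, coordinatewise non-decreasing function $S:\mathbb R^{K-1}\to\mathbb R$ with $S(\boldsymbol z+t\boldsymbol 1)=S(\boldsymbol z)+t$ and $S(\boldsymbol 0)\ge0$. The maximum, the mean and log-sum-exp are examples. We call $S$ *$\delta$-local* if $S\ge\max$, with equality whenever one coordinate exceeds all others by at least $\delta$.

Let $\boldsymbol g_{-y}$ be $\boldsymbol g$ without its $y$-th coordinate. Replacing $m_y$ by $m^S_y=g_y-S(\boldsymbol g_{-y})$ defines losses $L^S_{\rm MCS}$ and $L^S_{\rm ACS}$. The latter is jointly convex in $(r,\boldsymbol g)$, because $m_y^S-r$ is concave.

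**Theorem 7.1.** *Let $0<\delta<1/2$ and $\rho>0$. Suppose that $S$ is $\delta$-local, that $\phi(x)=1-x$ for $x\le1-\delta$, and that $\psi$ is affine with slope $-2c$ on $[-1+2\delta,\rho]$. Then $L^S_{\rm ACS}$ satisfies*
$$\mathcal E_{0\text{-}1\text{-}c}\le\max\Big\{\frac{1-c}{(1-2c)(1-2\delta)},\ \frac1{2\rho}\Big\}\,\mathcal E$$
*for all distributions and all $(r,\boldsymbol g)$.*

Appendix C.7 contains the proof. After smoothing, $W^*$ no longer depends on $\eta^*$ alone, so the reduction behind Theorem 6.1 is unavailable. Instead, we compare $(r,\boldsymbol g)$ with a point that differs only in $r$ and one score. The smoothing error cancels in this comparison, so the bound has no additive term.

**Corollary 7.2.** *For every $\delta\in(0,1/2)$, there are jointly convex losses $L^S_{\rm ACS}$ with*
$$C^*\le\frac{1-c}{(1-2c)(1-2\delta)},\qquad B\le\frac{c(3-4c)}{1-c}+2\delta.$$
*One such loss is $C^\infty$. Another has a $(3/\delta)$-Lipschitz gradient in the Euclidean norm, for every $K$, and can be evaluated with one projection onto the simplex.*

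The losses are written out in Appendix C.8. As $\delta\downarrow0$, the product of the two bounds tends to $c(3-4c)/(1-2c)$. The same bounds hold with $S=\max$, so Corollary 6.4 is tight.

The construction uses both the additive form and an affine piece of $\phi$. The following result explains why.

**Theorem 7.3.** *(i) If $L^S_{\rm MCS}$ is calibrated, then $S=\max+S(\boldsymbol 0)$.*

*(ii) Let $\phi$ be strictly convex with $\phi'(0)<0$. There is $\delta_0>0$, depending only on $\phi$ and $c$, such that $L^S_{\rm ACS}$ is not calibrated for any $\psi$ and any $\delta_0$-local $S\ne\max$.*

The proof, in Appendix C.9, compares two class distributions with $\eta^*=\theta$. One spreads the remaining mass evenly, and the other puts it on a single class.

## 8 CONCLUSION

We determined the optimal excess risk bound of every predictor-rejector CS loss that is convex in the margin, and characterized calibration and linear rates in the multiplicative and additive families. A multiplicative loss can have a linear rate with any admissible binary loss, but it needs the exact maximum. An additive loss needs affine pieces for a linear rate, and suitable choices can then be made infinitely differentiable. All results compare against the best measurable pair. We have not studied restricted hypothesis classes or empirical performance.

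## A DETAILED RELATED WORK

The closest work is Anonymous (2026). We take the two loss families from it, and Lemma B.1 refines its Proposition 5.2 and Lemma C.18. Ni et al. (2019) observe that calibration forces the rejector to behave identically at all $\boldsymbol\eta$ with $\eta^*=\theta$, and use this to rule out exponential and logistic pairwise comparison losses. Theorem 7.3 applies their idea to general aggregators. Mao et al. (2024a) prove square-root bounds for single-stage multiplicative losses with other base losses.

Confidence-based methods derive the rejection decision from the class scores. Yuan & Wegkamp (2010) characterize their consistency in the binary case. The multi-class bounds of Ramaswamy et al. (2018) are linear and remain valid at $c=1/2$, but their losses are not differentiable and have no separate rejector.

Convexifying a pointwise bound, and proving tightness with two inputs, is the method of Bartlett et al. (2006); see also Steinwart (2007). Theorem 6.1 solves the resulting pointwise problem for CS losses. Frongillo & Waggoner (2021) and Mao et al. (2024b) prove square-root lower bounds under smoothness and curvature assumptions. Theorem 6.2 needs no such assumptions and gives an equivalence.

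Smooth convex losses with linear bounds are known in other formulations. Cao et al. (2025) construct them for every discrete target, including abstention, with a decision rule obtained from an auxiliary minimization. Mohri & Zhong (2026) join an affine piece to a smooth tail for classification and structured prediction, and the functions $\phi$ in Theorem 7.1 are of this kind. Our two smooth maxima are also standard (Nesterov, 2005; Duchi et al., 2012; Martins & Astudillo, 2016; Pillutla et al., 2018). The new point of Theorem 7.1 is that they can replace the maximum in a CS loss without moving the rejection threshold, under the usual sign and argmax rule.

## B USEFUL LEMMAS

We repeatedly use the fact that a finite infimum of affine functions on a simplex is concave and continuous. It is upper semicontinuous as an infimum, and a finite concave function on a polytope is lower semicontinuous (Rockafellar, 1970, Theorem 10.2). We also note that $\phi(x)\to\infty$ as $x\to-\infty$.

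The first lemma reduces CS losses to the quantities of Section 4.2.

**Lemma B.1.** *For a CS loss, the infimum of $W(r,\boldsymbol g;\boldsymbol\eta)$ over all $\boldsymbol g$ with $\hat y=k$ is $V_{\eta_k}(r)$. The functions $h_+$, $h_-$, $h$ and $p\mapsto V_p(r)$ are concave, continuous, non-increasing, and constant on $[0,1/2]$. In particular, $W^*(\boldsymbol\eta)=h(\eta^*)$.*

*Proof.* If $\hat y=k$, then $\Delta=m_k\ge0$ and $m_y\le-\Delta$ for $y\ne k$. Hence $W\ge F_{\eta_k}(\Delta,r)$. Equality holds at $\boldsymbol g=\Delta\boldsymbol e_k$, which predicts $k$ when $\Delta>0$, and continuity covers $\Delta=0$.

For $\Delta\ge0$, the function $F_p(\Delta,r)$ is affine and non-increasing in $p$. For $p\le1/2$, convexity gives $F_p(\Delta,r)\ge F_{1/2}(\Delta,r)\ge\Phi(0,r)=F_p(0,r)$. The remaining claims follow by taking infima. □

The next lemma applies to any surrogate. Let $w_+(\boldsymbol\eta)$ and $w_-(\boldsymbol\eta)$ be the infima of $W$ over all $\boldsymbol g$ and over $r>0$ and $r\le0$, respectively.

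**Lemma B.2.** *If $L$ is calibrated, then $w_+>w_-$ when $\eta^*<\theta$, and $w_+<w_-$ when $\eta^*>\theta$.*

*Proof.* Use a distribution with a single input. If $\eta^*<\theta$, every accepting pair has target regret at least $\theta-\eta^*$. Calibration bounds its surrogate regret away from zero, so $w_+>\min\{w_+,w_-\}$. The other case is symmetric. □

**Lemma B.3.** *Let $U:\mathbb R\to[0,\infty)$ be convex, with infima $U_+$ over $r>0$ and $U_-$ over $r\le0$. Then $\max\{U_+,U_-\}=U(0)$. Moreover, $U_+>U_-$ if and only if $\min\partial U(0)>0$, and $U_+<U_-$ if and only if $\max\partial U(0)<0$.*

*Proof.* Both infima are at most $U(0)$ by continuity, and convexity prevents both from being smaller. A convex function takes a value below $U(0)$ to the left of $0$ exactly when its left derivative at $0$ is positive. The right side is symmetric. □

The last lemma concerns ACS losses. Write $V_p=A_p+\psi$, where
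$$A_p(r)=\inf_{\Delta\ge0}f_p(\Delta,r),\qquad f_p(\Delta,r)=p\phi(\Delta-r)+(1-p)\phi(-\Delta-r).$$

**Lemma B.4.** *Let $p\in[1/2,1)$. The infimum defining $A_p(r)$ is attained and equals the infimum over $\Delta\in\mathbb R$. The function $A_p$ is convex, and for any minimizer $\Delta$,*
$$\partial A_p(r)=\{2\lambda:\ -\lambda\in p\,\partial\phi(\Delta-r)\cap(1-p)\,\partial\phi(-\Delta-r)\}.$$
*Furthermore, $\partial A_p(0)=\Lambda_p$.*

*Proof.* We have $f_p(\Delta,r)\le f_p(-\Delta,r)$ for $\Delta\ge0$, and $f_p\to\infty$ as $\Delta\to\infty$. This proves the first claim. Convexity of $A_p$ follows from joint convexity of $f_p$.

By the subgradient inequality, $(0,s)\in\partial f_p(\Delta,r)$ holds exactly when $\Delta$ is a minimizer and $s\in\partial A_p(r)$. By the sum rule, $\partial f_p(\Delta,r)$ consists of the vectors $(a-b,-a-b)$ with $a\in p\,\partial\phi(\Delta-r)$ and $b\in(1-p)\,\partial\phi(-\Delta-r)$. Setting $a=b=-\lambda$ gives both formulas. □

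Thus $V_p$ is convex for MCS and ACS losses. In the additive case, the remaining values of $p$ are covered by $V_p=V_{1/2}$ for $p<1/2$ and $V_1=\inf\phi+\psi$. Lemma B.3 now gives
$$|D(p)|=V_p(0)-h(p).\tag{5}$$
Under (2), continuity gives $D(\theta)=0$, so $r=0$ minimizes $V_\theta$.

## C PROOFS OF THEOREMS AND COROLLARIES

### C.1 Proof of Theorem 5.1

Suppose that the loss is calibrated. Lemma B.1 gives $w_\pm(\boldsymbol\eta)=h_\pm(\eta^*)$. By Lemma B.2, $D(p)$ has the sign of $\theta-p$ for all $p\in[1/2,1]\setminus\{\theta\}$.

Take $\boldsymbol\eta=(\frac12,\frac12,0,\dots,0)$ and accept label $3$. The target regret is at least $1/2$. The infimum of the surrogate regret over such pairs is $h_+(0)-h(\frac12)=D(\frac12)_+$, so $D(\frac12)>0$.

If $c\ge1/2$, then $D<0$ on $(\frac12,1]$, which contradicts continuity. Hence $c<1/2$. Since $D$ is constant on $[0,\frac12]$, condition (2) follows.

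The converse follows from Appendix C.3, which uses only (2). □

For MCS losses, $\phi'(0)<0$ gives $H_p<\phi(0)=H_{1/2}$ for $p>1/2$. By concavity, $H$ is strictly decreasing on $[\frac12,1]$. Since $V_p'(0)=H_p\psi_1'(0)+\psi_2'(0)$, Lemma B.3 shows that (2) is equivalent to $V_\theta'(0)=0$, as stated in Section 5.

### C.2 Proof of Theorem 5.2

For $p\in[\frac12,1)$, Lemma B.4 gives $\partial V_p(0)=\Lambda_p+\psi'(0)$. By Lemma B.3, the stated inequalities are exactly the sign conditions (2) on this interval. The range $p<1/2$ adds nothing because $D$ is constant there.

At $p=1$, the sign condition is $\psi'(0)<0$. This follows from the stated inequalities, since each $\Lambda_p$ is a nonempty subset of $[0,\infty)$. □

### C.3 Proof of Theorem 6.1

**Properties of $\Psi$.** We have $\xi\ge0$ and $\xi(0)=0$. For $\varepsilon>\theta$, monotonicity of $h$ gives $\xi_{\rm acc}(\varepsilon)\ge D(0)>0$. Together with (2) and continuity of $D$, this shows that
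$$\mu(\varepsilon_0):=\inf_{\varepsilon\ge\varepsilon_0}\xi(\varepsilon)>0\qquad\text{for every }\varepsilon_0\in(0,1].\tag{6}$$
The convex function $\mu(\varepsilon_0)(\varepsilon-\varepsilon_0)_+$ lies below $\xi$. Hence $\Psi>0$ on $(0,1]$. As $\Psi$ is convex with $\Psi(0)=0$, it is strictly increasing. Its generalized inverse $\Gamma^*$ is therefore continuous and vanishes at $0$.

**The bound.** Let $p=\eta_{\hat y}$, $q=\eta^*$ and $\varepsilon=\overline W_{0\text{-}1\text{-}c}$. We show that $\overline W\ge\Psi(\varepsilon)$, and may assume $\varepsilon>0$. We use (1) and Lemma B.1 in three cases.

(i) If $r\le0$, then $q=\theta+\varepsilon$ and $\overline W\ge h_-(q)-h_+(q)=\xi_{\rm rej}(\varepsilon)$.

(ii) If $r>0$ and $q\le\theta$, then $p=\theta-\varepsilon$. Since $h(q)\le h_-(p)$, we get $\overline W\ge D(p)=\xi_{\rm acc}(\varepsilon)$.

(iii) If $r>0$ and $q>\theta$, then $\varepsilon=q-p>0$, so $p\le1-q<1/2$. Hence $\overline W\ge h_+(0)-h(q)=\xi_{\rm acc}(q)\ge\Psi(q)\ge\Psi(\varepsilon)$.

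Jensen's inequality now gives $\Psi(\mathcal E_{0\text{-}1\text{-}c})\le\mathcal E$.

**Tightness.** In each row below, predict label $1$ and give probability zero to all labels beyond the third.

| Range | $(\eta_1,\eta_2,\eta_3)$ | Decision | Infimum of $\overline W$ |
|---|---|---|---|
| $0\le\varepsilon\le c$ | $(\theta+\varepsilon,\ c-\varepsilon,\ 0)$ | reject | $\xi_{\rm rej}(\varepsilon)$ |
| $0\le\varepsilon\le\theta-\frac12$ | $(\theta-\varepsilon,\ c+\varepsilon,\ 0)$ | accept | $\xi_{\rm acc}(\varepsilon)$ |
| $\theta-\frac12<\varepsilon\le\theta$ | $(\theta-\varepsilon,\ \frac12,\ \frac12-\theta+\varepsilon)$ | accept | $\xi_{\rm acc}(\varepsilon)$ |
| $\theta<\varepsilon\le1$ | $(0,\ \varepsilon,\ 1-\varepsilon)$ | accept | $\xi_{\rm acc}(\varepsilon)$ |

By (1), the target regret is exactly $\varepsilon$ in every row. The last column follows from Lemma B.1.

In one dimension, $\Psi(\varepsilon)$ is the infimum of $\lambda\xi(\varepsilon_1)+(1-\lambda)\xi(\varepsilon_2)$ over convex combinations $\lambda\varepsilon_1+(1-\lambda)\varepsilon_2=\varepsilon$ (Rockafellar, 1970, Corollary 17.1.5). Placing the corresponding rows on two inputs of masses $\lambda$ and $1-\lambda$ proves the claimed equality. Any valid rate thus satisfies $\Gamma(t')\ge\Gamma^*(t)$ for $t'>t$, which proves minimality of $\Gamma^*$.

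**The linear constant.** A linear function lies below $\Psi$ exactly when it lies below $\xi$, so $C^*=\sup_{\varepsilon>0}\varepsilon/\xi(\varepsilon)$. For $\varepsilon>\theta$, concavity of $h_+$ and the relation $h_+(\theta)=h_-(\theta)\le h_-(0)$ give
$$\frac{\xi_{\rm acc}(\varepsilon)}{\varepsilon}=\frac{h_+(0)-h_+(\varepsilon)}{\varepsilon}\ge\frac{h_+(0)-h_+(\theta)}{\theta}\ge\frac{D(0)}\theta=\frac{\xi_{\rm acc}(\theta)}{\theta}.$$
This branch therefore does not affect the supremum. The other two branches give (3). □

### C.4 Proof of Theorem 6.2

By (2), (3) and continuity of $D$, we have $C^*<\infty$ if and only if
$$\liminf_{p\to\theta}\frac{|D(p)|}{|p-\theta|}>0.\tag{7}$$

**(i), sufficiency.** If $\psi_1,\psi_2$ are affine on $[-\rho,\rho]$, then $V_p(r)-V_p(0)=(H_p-H_\theta)\psi_1'(0)r$ there. By (5), $|D(p)|\ge\rho\,\psi_1'(0)|H_p-H_\theta|$. For $p\ge1/2$, concavity gives
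$$|H_p-H_\theta|\ge\frac{H_{1/2}-H_\theta}{\theta-1/2}\,|p-\theta|,$$
and (7) follows.

**(i), necessity.** We have $H_p\ge(1-p)\phi(0)$, $\phi(0)>0$ and $\psi_2'(0)<0<\psi_1'(0)$. Hence $V_p$ has minimizers $r_p$, uniformly bounded for $p$ near $\theta$. Since $0$ minimizes $V_\theta$,
$$|D(p)|=V_p(0)-V_p(r_p)\le(H_p-H_\theta)\big(\psi_1(0)-\psi_1(r_p)\big).$$
The concave function $H$ is Lipschitz near $\theta$, so (7) keeps $r_p$ away from $0$. By (2), $r_p$ has the sign of $p-\theta$. Subsequential limits from the two sides give minimizers $r^-<0<r^+$ of $V_\theta$. Thus $H_\theta\psi_1+\psi_2$ is constant on $[r^-,r^+]$, and both convex summands are affine there.

**(ii), preliminaries.** Calibration gives $\psi'(0)<0$. A bound on $F_p(\Delta,r)$ therefore bounds $r$ from below and $\Delta+r$ from above. So the sublevel sets of $F_p$ in $[0,\infty)\times\mathbb R$ are bounded, uniformly for $p$ near $\theta$. In particular, $\mathcal D$ is a compact interval.

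**(ii), sufficiency.** By assumption, $\phi$ has a constant slope $-b$ on an open interval $N\supset-\mathcal D$. By compactness and continuity, minimizers $\Delta$ of $F_p(\cdot,r)$ approach $\mathcal D$ as $(p,r)\to(\theta,0)$. Hence there is $\rho>0$ such that $-\Delta-r\in N$ whenever $|p-\theta|,|r|\le\rho$. Shrinking $\rho$ if necessary, Lemma B.4 gives
$$V_p'(r)=2(1-p)b+\psi'(0)$$
on this set. Since $0$ minimizes $V_\theta$, we have $2cb=-\psi'(0)>0$ and $V_p'(r)=2b(\theta-p)$. By (5), $|D(p)|\ge2b\rho|p-\theta|$.

**(ii), necessity.** For $z=(\Delta,r)$, put $\sigma(z)=\phi(\Delta-r)-\phi(-\Delta-r)$, so that $F_p=F_\theta+(p-\theta)\sigma$. Let $z_p$ minimize $F_p$. Every $z=(\Delta,0)$ with $\Delta\in\mathcal D$ minimizes $F_\theta$, so (5) gives
$$|D(p)|\le F_p(z)-F_p(z_p)\le(p-\theta)\big(\sigma(z)-\sigma(z_p)\big).$$
Let $z^\pm=(\Delta^\pm,r^\pm)$ be subsequential limits of $z_p$ as $p\downarrow\theta$ and $p\uparrow\theta$. Both minimize $F_\theta$, and (2) gives $r^-\le0\le r^+$. By (7),
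$$\sigma(z^+)<\sigma(\Delta,0)<\sigma(z^-)\qquad\text{for all }\Delta\in\mathcal D.\tag{8}$$
Thus $z^\pm\notin\mathcal D\times\{0\}$, which means $r^-<0<r^+$.

Put $v^\pm=-\Delta^\pm-r^\pm$ and fix $\Delta\in\mathcal D$. If $v^+\ge-\Delta$, then $\Delta^+-r^+=-v^+-2r^+<\Delta$. Monotonicity of $\phi$ would give $\sigma(z^+)\ge\sigma(\Delta,0)$, contradicting (8). Hence $v^+<-\Delta$. Reversing the inequalities shows that $v^->-\Delta$.

The convex function $F_\theta$ is constant on the segment from $z^-$ to $z^+$, so each of its three convex summands is affine along it. Therefore $\psi$ is affine on $[r^-,r^+]$ and $\phi$ is affine on $[v^+,v^-]$. These intervals contain $0$ and $-\mathcal D$, respectively, in their interiors. □

### C.5 Proof of Theorem 6.3

Put $b=a/(a-1)$ and $\varepsilon=|p-\theta|$. By (4), as $p\to\theta$ the convex functions
$$s\mapsto\varepsilon^{-b}\Big[V_p\big(\operatorname{sign}(p-\theta)\,\varepsilon^{1/(a-1)}s\big)-V_p(0)\Big]$$
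converge pointwise to $\beta|s|^a-\gamma s$. Pointwise convergence of finite convex functions is locally uniform (Rockafellar, 1970, Theorem 10.8). The limit is coercive with minimum $-\kappa$, so by convexity the minimum values converge to $-\kappa$. By (5), $|D(p)|\sim\kappa\varepsilon^b$, and hence $\xi(\varepsilon)\sim\kappa\varepsilon^b$.

Fix $\kappa'\in(0,\kappa)$ and choose $\varepsilon_0>0$ with $\xi(\varepsilon)\ge\kappa'\varepsilon^b$ on $[0,\varepsilon_0]$. Using (6), choose $\varepsilon_1\in(0,\varepsilon_0]$ with $b\kappa'\varepsilon_1^{b-1}\le\mu(\varepsilon_0)$. Consider the function that equals $\kappa'\varepsilon^b$ up to $\varepsilon_1$ and follows its tangent afterwards. It is convex and at most $\min\{\kappa'\varepsilon^b,\mu(\varepsilon_0)\}$ on $[0,1]$, so it lies below $\xi$. Together with $\Psi\le\xi$, this gives $\Psi(\varepsilon)\sim\kappa\varepsilon^b$. Inversion proves the formula for $\Gamma^*$.

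For any $a>1$, take the hinge function $\phi$ and an admissible $\psi$ equal to $1-2cr+|r|^a$ near $0$. This ACS loss is calibrated by Theorem 5.2. Near $(\theta,0)$ we have $A_p(r)=2(1-p)(1+r)$, so (4) holds with $\beta=1$ and $\gamma=2$. □

**Derivation of Table 1.** In each row, $\alpha$ is fixed by the calibration condition, and $V$ is $C^2$ near $(\theta,0)$. For the last row, this follows from the implicit function theorem. Taylor expansion gives (4) with $a=2$, $\gamma=-\partial_p\partial_rV$ and $\beta=v/2$, where $v=V_\theta''(0)$. Thus $\kappa=\gamma^2/(2v)$.

For the MCS rows, $\gamma=-H'_\theta\psi_1'(0)$ and $v=H_\theta\psi_1''(0)+\psi_2''(0)$. Here $H_p=2\sqrt{p(1-p)}$ or $H_p=-p\log p-(1-p)\log(1-p)$. The second row uses $A_p(r)=2(1-p)(1+r)$.

In the last row, $A_p'(0)=2p(1-p)$ gives $\gamma$. At the minimizer $\Delta=\log(\theta/c)$, we have $\ell''(\pm\Delta)=c\theta$. The Hessian of $f_\theta$ there has diagonal entries $c\theta$ and off-diagonal entries $c\theta(c-\theta)$. Its Schur complement is $A_\theta''(0)=4c^2\theta^2$, and adding $\psi''(0)=4c\theta^2$ gives $v$.

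### C.6 Proof of Corollary 6.4

Here $B=h(\frac12)-h(1)$. Let $s$ be a supergradient at $\theta$ of the concave function $p\mapsto V_p(0)$. Since $V_\theta(0)=h(\theta)\le h(\frac12)$, equation (5) gives
$$D(0)=D(\tfrac12)\le-s(\tfrac12-c),\qquad |D(1)|\le B+sc.$$
Eliminating $s$ yields
$$B\ge|D(1)|+\frac{2c}{1-2c}D(0)>0.$$
By (3), $C^*|D(1)|\ge c$ and $C^*D(0)\ge1-c$. Hence $C^*B\ge c+2c(1-c)/(1-2c)$, which is the claimed bound.

For the polyhedral loss and $p\ge1/2$, we have $V_p(r)=2(1-p)(1+r)_++c(1-2r)_+$. Thus $h(p)=3\min\{c,1-p\}$ and $B=3c$. Moreover, $|D(p)|$ equals $2(\theta-p)$ on $[\frac12,\theta]$ and $p-\theta$ on $[\theta,1]$. The supremum in (3) is attained at $p=0$ and equals $(1-c)/(1-2c)$. □

### C.7 Proof of Theorem 7.1

It suffices to prove the bound for the regrets. Fix $\boldsymbol\eta$ and $(r,\boldsymbol g)$. Put $k=\hat y$, $q=\eta^*$ and $r_0=-1+2\delta$. Convexity gives $\phi(x)\ge1-x$ for all $x$, and
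$$\psi(r)-\psi(r')\ge-2c(r-r')\qquad\text{for }r'\in[r_0,\rho].\tag{9}$$

**Case A: $q<1/2$.** Rejection has zero target regret, so let $r>0$. Put $M(\boldsymbol g)=\sum_y\eta_ym_y^S(\boldsymbol g)$. Then
$$W(r,\boldsymbol g)\ge1+r-M(\boldsymbol g)+\psi(r).$$
Form $\boldsymbol g'$ by lowering $g_k$ by $t=(m_k(\boldsymbol g)-\delta)_+$. If $t>0$, coordinate $k$ leads by at least $\delta$ both before and after this change. By locality, $m_k^S$ then falls by $t$ and every other $m_y^S$ rises by $t$. In all cases,
$$M(\boldsymbol g')=M(\boldsymbol g)+(1-2\eta_k)t\ge M(\boldsymbol g).$$
Since $S\ge\max$, every margin $m_y^S(\boldsymbol g')$ is at most $\delta$. Hence $m_y^S(\boldsymbol g')-r_0\le1-\delta$, and
$$W(r_0,\boldsymbol g')=1+r_0-M(\boldsymbol g')+\psi(r_0).$$
Subtracting and using (9) gives $\overline W\ge(1-2c)(r-r_0)\ge(1-2c)(1-2\delta)$. The target regret is at most $1-c$, so the bound holds.

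**Case B: $q\ge1/2$.** Choose $j$ with $\eta_j=q$, and define
$$u=m_j^S(\boldsymbol g)-r,\qquad T=\sum_{y\ne j}\eta_y\big(S(\boldsymbol g_{-j})-g_y\big),$$
$$G(x)=q\phi(x)+(1-q)(1+x),\qquad J(x)=2(1-q)x+\psi(x).$$
For $y\ne j$, we have $S(\boldsymbol g_{-y})\ge g_j$, so
$$\phi(m_y^S-r)\ge1+r+g_j-g_y=1+u+2r+S(\boldsymbol g_{-j})-g_y.\tag{10}$$
Summing over the labels gives $W(r,\boldsymbol g)\ge G(u)+J(r)+T$.

Let $r'\ge r_0$ and $u'=\max\{u,1-\delta\}$. Form $\boldsymbol g'$ by replacing $g_j$ with $S(\boldsymbol g_{-j})+u'+r'$. This leaves $T$ unchanged. Since $u'+r'\ge\delta$, coordinate $j$ now leads by at least $\delta$. For $y\neq j$, it follows that $S(\boldsymbol g'_{-y})=g'_j$ and
$$m_y^S(\boldsymbol g')-r'\le-\delta-r_0\le1-\delta.$$
So (10) is an equality at $(r',\boldsymbol g')$, and $W(r',\boldsymbol g')=G(u')+J(r')+T$. As $G$ has slope $1-2q$ on $(-\infty,1-\delta]$, subtraction yields
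$$\overline W\ge(2q-1)(1-\delta-u)_++J(r)-J(r').\tag{11}$$
For $r'\in[r_0,\rho]$, inequality (9) gives $J(r)-J(r')\ge2(\theta-q)(r-r')$. If $r>0$ and $k\ne j$, then $u<0$, so the first term of (11) is at least $(2q-1)(1-\delta)$.

Four situations can have positive target regret.

(i) If $r\le0$ and $q>\theta$, take $r'=\rho$. Then $\overline W\ge2\rho(q-\theta)$, and the target regret is $q-\theta$.

(ii) If $r>0$, $q\le\theta$ and $k=j$, take $r'=r_0$. Then $\overline W\ge2(1-2\delta)(\theta-q)$, and the target regret is $\theta-q$.

(iii) If $r>0$, $q\le\theta$ and $k\ne j$, take $r'=r_0$. Then
$$\overline W\ge(1-2\delta)\big[(2q-1)+2(\theta-q)\big]=(1-2\delta)(1-2c),$$
and the target regret is at most $1-c$.

(iv) If $r>0$, $q>\theta$ and $k\ne j$, take $r'=r$. Then $\overline W\ge(1-\delta)(2q-1)$. The target regret is at most $q$, and $q/(2q-1)\le(1-c)/(1-2c)$.

The stated constant is valid in each situation. Taking expectations completes the proof. □

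### C.8 Proof of Corollary 7.2

For the $C^\infty$ loss, let $\zeta_1,\dots,\zeta_{K-1}$ be independent, with a common even $C^\infty$ density supported in $[-\delta/2,\delta/2]$. Set
$$\phi(x)=\mathbb E(1-x+\zeta_1)_+,\qquad S(\boldsymbol z)=\mathbb E\max_i(z_i+\zeta_i).$$
Both are convolutions of convex functions with smooth, compactly supported densities, so they are convex and $C^\infty$. Jensen's inequality gives $S\ge\max$. The noise has mean zero and cannot overturn a lead of $\delta$, so $S$ is a $\delta$-local aggregator.

For the second loss, let $\boldsymbol\pi$ range over probability vectors in $\mathbb R^{K-1}$, and set
$$\phi(x)=\begin{cases}1-x&x\le1-\delta,\\ (1+\delta-x)_+^2/(4\delta)&x>1-\delta,\end{cases}\qquad S(\boldsymbol z)=\max_{\boldsymbol\pi}\Big\{\langle\boldsymbol\pi,\boldsymbol z\rangle+\frac\delta2\big(1-\|\boldsymbol\pi\|^2\big)\Big\}.$$
Choosing a vertex gives $S\ge\max$. If $z_1$ leads by $\delta$, the objective is at most $z_1-\delta(1-\pi_1)+\frac\delta2(1-\pi_1^2)\le z_1$. So this aggregator is also $\delta$-local.

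In both cases, take
$$\rho=\frac{1-2c}{2(1-c)},\qquad \psi(r)=2c\,\phi(r-\rho+1-\delta).$$
Then $\psi(r)=2c(\rho+\delta-r)$ for $r\le\rho$, and Theorem 7.1 gives the bound on $C^*$. Since $S(\boldsymbol 0)\le S(\delta,0,\dots,0)=\delta$, evaluation at $r=-1$ and $\boldsymbol g=\boldsymbol 0$ gives
$$0\le W^*\le\phi(1-\delta)+2c(1+\rho+\delta)\le\frac{c(3-4c)}{1-c}+2\delta.$$

For the second loss, the maximizer $\boldsymbol\pi=\nabla S(\boldsymbol z)$ is the projection of $\boldsymbol z/\delta$ onto the simplex. Thus $\nabla(m_y^S-r)$ is $(1/\delta)$-Lipschitz and has squared norm at most $3$. Also, $|\phi'|\le1$, and both $\phi'$ and $\psi'$ are $1/(2\delta)$-Lipschitz. The gradient of the loss therefore has Lipschitz constant at most $\frac3{2\delta}+\frac1\delta+\frac1{2\delta}=\frac3\delta$. □

### C.9 Proof of Theorem 7.3

Put $s_0=S(\boldsymbol 0)$, and let $\boldsymbol\nu$ be the uniform distribution on labels $2,\dots,K$. For $\tau\in[0,1]$, define
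$$\boldsymbol\eta(q,\tau)=q\boldsymbol e_1+(1-q)\big(\tau\boldsymbol e_2+(1-\tau)\boldsymbol\nu\big),\qquad \boldsymbol\eta^0=\boldsymbol\eta(\theta,0),\quad\boldsymbol\eta^1=\boldsymbol\eta(\theta,1).$$
At $\boldsymbol\eta^0$, convexity, symmetry and translation invariance allow every minimization over $\boldsymbol g$ to be restricted to $\boldsymbol g=(\Delta,0,\dots,0)$ with $\Delta\in\mathbb R$. The margins are then
$$m_1^S=\Delta-s_0,\qquad m_y^S=-S(\Delta,0,\dots,0)\quad(y\ne1).\tag{12}$$

**(i)** Monotonicity gives $S\le\max+s_0$. Suppose that the inequality is strict somewhere. By translation, symmetry and monotonicity, $S(0,-t,\dots,-t)<s_0$ for some $t>0$. By continuity, $S(\varepsilon,-t,\dots,-t)<s_0$ for some $\varepsilon>0$.

Let $H^S(\boldsymbol\eta)=\inf_{\boldsymbol g}\sum_y\eta_y\phi(m_y^S(\boldsymbol g))$. Convexity and symmetry give $S(\Delta,0,\dots,0)\ge s_0+\Delta/(K-1)$. The objective at $\boldsymbol\eta^0$ is therefore coercive in $\Delta$. At a minimizer $\Delta$,
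$$H^S(\boldsymbol\eta^0)=\theta\phi(m_1^S)+c\,\phi(m_2^S).$$
Since $s_0\ge0$, at least one of these two margins is nonpositive by (12).

At $\boldsymbol g'=(\Delta,\varepsilon,-t,\dots,-t)$, both margins are strictly larger. Because $\phi'(0)<0$, we have $\phi(x')<\phi(x)$ whenever $x\le0$ and $x'>x$. Evaluating the objective for $\boldsymbol\eta^1$ at $\boldsymbol g'$ thus gives $H^S(\boldsymbol\eta^1)<H^S(\boldsymbol\eta^0)$.

Fix a number $z$ strictly between these values. The function $H^S$ is continuous, so for every $q$ near $\theta$ some $\tau$ satisfies $H^S(\boldsymbol\eta(q,\tau))=z$. Hence $H^S$ takes the value $z$ at a point with $\eta^*<\theta$ and at a point with $\eta^*>\theta$. But $w_+$ and $w_-$ are infima of $H^S(\boldsymbol\eta)\psi_1(r)+\psi_2(r)$, so each takes the same value at the two points. By Lemma B.2, the loss is not calibrated.

**(ii)** The function $f_\theta$ of Lemma B.4 is now strictly convex in $(\Delta,r)$. Its attained partial minimum $A_\theta$ is therefore strictly convex, and the unique minimizer $\Delta(r)$ is continuous in $r$. Since $\partial_\Delta f_\theta(0,0)=(2\theta-1)\phi'(0)<0$, we have $\Delta(0)>0$. Choose $\delta_0>0$ such that $\Delta(r)\ge\delta_0$ for $|r|\le\delta_0$.

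Let $S\ne\max$ be $\delta_0$-local. From $\max\le S\le\max+s_0$ we get $s_0>0$, and monotonicity gives $s_0\le S(\delta_0,0,\dots,0)=\delta_0$. For $i=0,1$, consider the convex functions $U_i(r)=\inf_{\boldsymbol g}W(r,\boldsymbol g;\boldsymbol\eta^i)$.

At $\boldsymbol\eta^1$, the margins of labels $1$ and $2$ are at most $g_1-g_2$ and $g_2-g_1$. Equality holds when the other scores are low enough. Hence $U_1=A_\theta+\psi$.

At $\boldsymbol\eta^0$, equation (12) gives $m_y^S\le-\Delta$ for $y\ne1$, with equality when $\Delta\ge\delta_0$. Therefore
$$W\ge f_\theta\big(\Delta-\tfrac{s_0}2,\ r+\tfrac{s_0}2\big)+\psi(r),$$
again with equality when $\Delta\ge\delta_0$. For $|r|\le\delta_0/2$, the right side is minimized at such a $\Delta$. Thus $U_0(r)=A_\theta(r+s_0/2)+\psi(r)$ near $0$.

Suppose that the loss is calibrated. Lemma B.2 and continuity of $w_\pm$ give $w_+=w_-$ at $\boldsymbol\eta^0$ and $\boldsymbol\eta^1$. By Lemma B.3, $r=0$ minimizes both $U_0$ and $U_1$. Then $-\psi'(0)$ belongs to both $\partial A_\theta(0)$ and $\partial A_\theta(s_0/2)$, which contradicts the strict convexity of $A_\theta$. □
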